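# Signal Reconstruction from Samples at Unknown Locations: A Short Proof of the Error Bound, with Application to 2D Unknown View Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth periodic signal can be recovered from noisy samples whose locations were never recorded, provided that the distribution of the locations and their approximate order are available. Shah, Shah, Gurumoorthy and Rajwade bounded the mean squared error of such a reconstruction for quasi-bandlimited (QBL) signals, using a chain of fourteen lemmas. We derive their theorem from one elementary lemma, for the same estimator and under the same hypotheses. The key point is that, up to noise and a small quadrature error, the estimator is the orthogonal projection of a step function. The resulting bound is non-asymptotic and sharper than the original. Applied to vector-valued signals, the lemma also yields their bound for 2D unknown view tomography (UVT), with no estimates of Bessel functions.

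## 1. Introduction

Classical sampling theory recovers a bandlimited signal from two pieces of information: the sample values and the places where they were taken. In sensor networks and in electron microscopy, the second may be missing. Kumar [2] showed that for independent uniform locations it is enough to know their order. Shah et al. [1] extended this to QBL signals, non-uniform distributions and imperfect orderings. They then used the extension to analyze tomography with unknown projection angles.

This paper has three aims: (*i*) to give a short proof of the main theorem of [1]; (*ii*) to remove several logarithmic factors from its bound; and (*iii*) to obtain the tomographic theorem of [1] from the same argument. We are not aware of a proof of these two theorems other than the original one.

## 2. Related Work and Preliminaries

### 2.1. Sampling at Unknown Locations

Marziliano and Vetterli [3] studied unknown locations in discrete time, and Nordio et al. [4] studied random perturbations of a grid. The analysis in [1], which follows [2], bounds the error in each Fourier coefficient separately and sums the results. It relies on Bernstein's inequality for trigonometric polynomials and on the asymptotic normality of sample quantiles.

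Our main device comes from the theory of *known* locations. Gröchenig [5] analyzes irregular sampling by forming a step function from the samples and using the fact that low-pass projection is a contraction. In regression, the estimator of [1] uses the weights of Priestley and Chao [6], while the projected step function is an estimator of Gasser–Müller type [7]. What we add is that the same comparison handles unknown locations and ordering errors in a single pointwise inequality.

### 2.2. Tomography with Known and Unknown Angles

Let $j=\sqrt{-1}$, $\omega(t)=(\cos2\pi t,\sin2\pi t)$ and $\mathcal Fg(\xi)=\int g(x)e^{-j2\pi x\cdot\xi}\,dx$. The projection of an image $g$ at angle $2\pi t$ is the function of $\rho$ obtained by integrating $g$ over the line $x\cdot\omega(t)=\rho$. By the Fourier slice theorem, its 1D Fourier transform is $\nu\mapsto\mathcal Fg(\nu\omega(t))$.

For unknown angles, uniqueness is studied in [8], and an algorithm for ordering the projections is given in [9]. The analysis in [1] treats each ring $t\mapsto\mathcal Fg(\nu\omega(t))$ as a separate QBL signal, using Bessel function estimates of Pan [10].

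### 2.3. Overview of the Approach

We hold each noiseless sample constant on the interval assigned to it, and compare this step function with the signal. Projection cannot increase their $L^2$ distance, so no factor is lost in summing over frequencies. With this saving, Cauchy–Schwarz suffices in place of Bernstein's inequality. The routine bounds for the interval lengths, the noise variance and the Fourier tails are as in [1].

Apart from basic $L^2$ Fourier theory, we use one textbook fact [11]. The $i$th smallest of $N$ independent $\mathrm{Uniform}(0,1)$ variables, denoted $U_i$, has the $\mathrm{Beta}(i,N+1-i)$ distribution. Hence

$$
\mu_i:=\mathbb EU_i=\frac{i}{N+1}\in\Big[\frac{i-1}N,\frac iN\Big],\qquad
\operatorname{Var}U_i=\frac{\mu_i(1-\mu_i)}{N+2}\le\frac1{4N}.\tag{1}
$$

## 3. Reconstruction of 1D Signals

### 3.1. Models for the Signal, the Ordering and the Noise

Write $e_k(t)=e^{j2\pi kt}$, and let $\|\cdot\|$ denote the $L^2$ norm.

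**Signal.** The signal $g=\sum_k a_ke_k$ satisfies $|g|\le1$. It is QBL: for some $k_1\in\mathbb N$, $\gamma>0$ and $d\ge0$, we have $|a_k|\le de^{-\gamma|k|}$ whenever $|k|\ge k_1$.

**Locations.** The points $t_1<\dots<t_N$ are sorted independent draws from a known distribution function $F$ on $[0,1]$. Its density is at least $\zeta>0$, so that $\zeta\le1$.

**Ordering.** The unknown permutation $h$ of $\{1,\dots,N\}$ satisfies $|h(i)-i|\le\delta$ for all but at most $N_\delta$ indices. It may be random and may depend on the locations.

**Noise.** The noise values $\varepsilon_1,\dots,\varepsilon_N$, listed in the order received, are uncorrelated, with mean zero and variance $\sigma^2$. In [1] they are independent.

The following is problem (P3) of [1].

**(P)** *Given $y_i=g(t_{h(i)})+\varepsilon_i$ for $i=1,\dots,N$, estimate $g$.*

### 3.2. The Error Bound

Put $x_i=F^{-1}(i/N)$ for $0\le i\le N$, and $w_i=x_i-x_{i-1}$. The estimator of [1] with bandwidth $K$ (called $k_0$ there) is

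$$
\bar g=\sum_{|k|\le K}\bar a_ke_k,\qquad \bar a_k=\sum_{i=1}^N w_i\,y_i\,e_{-k}(x_i).\tag{2}
$$

Theorem 1 of [1] asserts that its mean squared error is $\mathcal O(B)$, where

$$
B:=\frac{\sigma^2K}{N\zeta^2}+\frac{N_\delta K}{N\zeta^2}+\frac{K}{N^2\zeta^2}+\frac{K^3}{N\zeta^4}+\frac{K^3\delta^2}{N^2\zeta^4}.
$$

Below, $\lesssim$ hides only an absolute constant. The next theorem is proved in Appendix A.

**Theorem 1.** *In problem (P), let $N>e^{\gamma k_1}$ and $K=\lceil(\log N)/\gamma\rceil$. Then*

$$
\mathbb E\|g-\bar g\|^2\lesssim
\frac{\sigma^2K+N_\delta}{N\zeta}+\frac{K^3}{N\zeta^3}+\frac{K^3\delta^2}{N^2\zeta^2}+\frac{d^2K^2}{N^2}
\le(1+d^2)B.\tag{3}
$$

**Remarks.**

(*i*) **Relation to the original statement.** The constant in [1] also depends on $d$. For fixed $\gamma$ we have $K=\mathcal O(\log N)$, and (3) gives the second form stated there:

$$
\mathcal O\Big(\frac{(\sigma^2+N_\delta)\log N}{N\gamma\zeta^2}+\frac{\log^3N}{N\gamma\zeta^4}+\frac{\delta^2\log^3N}{N^2\gamma^3\zeta^4}\Big).
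$$

(*ii*) **Consistency.** If the constant may depend on $g$, $\gamma$ and $\zeta$, the same proof gives

$$
\mathbb E\|g-\bar g\|^2=\mathcal O\Big(\frac{1+N_\delta+\sigma^2\log N}{N}+\frac{\delta^2}{N^2}\Big).\tag{4}
$$

Thus the estimator is consistent whenever $\delta$ and $N_\delta$ are $o(N)$. The conditions in [1] are $\delta=o(N/\log^{3/2}N)$ and $N_\delta=o(N/\log N)$.

(*iii*) **The noise hypothesis.** Both proofs use that the noise is uncorrelated *in the order received*. The bound fails if $h$ may freely exploit the noise. For example, take $g=0$, $N$ even, and a piecewise constant density for which $w_i$ alternates between $1/(2N)$ and $3/(2N)$. Attach independent random signs to the samples as noise, and let $h$ give the larger weight to the larger value in each pair. Then $\zeta=2/3$, $\delta=1$ and $N_\delta=0$, yet $\mathbb E\bar a_0=1/4$.

Table 1 compares the two arguments.

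| | Shah et al. [1] | This paper |
|---|---|---|
| Lemmas for Theorem 1 | 14 | 1 |
| Location and ordering errors | separately, for each coefficient | together, pointwise |
| Order statistics | asymptotic normality | mean and variance |
| Derivative bound | Bernstein's inequality | Cauchy–Schwarz |
| Angular truncation in UVT | Bessel function estimates | Plancherel's theorem |

*Table 1: Ingredients of the two proofs.*

## 4. Tomographic Reconstruction from Unknown Angles

Let $g$ now be a real image with $|g|\le a_m$ that vanishes outside the disc $|x|\le r_0$. Write the sorted angles as $\theta_i=2\pi t_i$, with $t_i$ and $h$ as in Section 3.1. A lower bound $\zeta$ for the angle density remains a lower bound after this rescaling.

**(P′)** *Given noisy projections at the unknown angles $\theta_{h(1)},\dots,\theta_{h(N)}$, estimate $g$.*

Fix a cutoff $\nu_0>0$. We treat all the rings as one signal with values in a Hilbert space:

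$$
H=L^2\big([0,\nu_0],\,2\pi\nu\,d\nu\big),\qquad G(t)(\nu)=\mathcal Fg(\nu\omega(t)).
$$

We write $|\cdot|$ for the norm of $H$ and $\|G\|^2=\int_0^1|G(t)|^2dt$. By polar coordinates, $\|\cdot\|$ is the $L^2$ norm on the frequency disc $|\xi|\le\nu_0$. Let $P$ be the orthogonal projection onto the harmonics $e_k(t)$ with $|k|\le K$.

The Fourier transforms of the data are $y_i=G(t_{h(i)})+\varepsilon_i$. The $\varepsilon_i$ are independent centered random elements of $H$, with $\mathbb E|\varepsilon_i|^2\le s^2$. The noise level $\sigma^2$ is used in two senses in [1], and we cover both.

* **(N1)** In the problem statement of [1], it is the variance at each offset $\rho$. We take $\rho\in[-r_0,r_0]$, since the projections vanish elsewhere. Plancherel's theorem then allows $s^2=4\pi r_0\nu_0\sigma^2$ for any measurable noise process, including independent noise on detector bins of any width.
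* **(N2)** In Lemma 2 of [1], it is the variance at each frequency $\nu$. Then $s^2=\pi\nu_0^2\sigma^2$.

Define $\bar G$ from these data by (2). The reconstruction $\hat g$ has Fourier transform $\bar G(t)(\nu)$ at $\nu\omega(t)$ for $\nu\le\nu_0$, and zero elsewhere. This is the estimator of [1]. (The prefactor $1/N$ printed in Lemma 2 there must be read as $1/(2\pi)$, since the weights already sum to $2\pi$.)

Finally, for $\alpha\ge0$ put

$$
T=\int_{|\xi|>\nu_0}|\mathcal Fg|^2\,d\xi,\qquad
\|g\|_\alpha^2=\frac1{2\pi}\int(1+|\xi|^2)^\alpha|\mathcal Fg|^2\,d\xi.
$$

The weight is at least $\nu_0^{2\alpha}$ outside the disc, so $T\le2\pi\nu_0^{-2\alpha}\|g\|_\alpha^2$, as in [1, 12]. The following three results are proved in Appendix B.

**Lemma 1.** *Let $M^2=16\pi a_m^2r_0^3\nu_0$. Then $|G(t)|\le M$ for all $t$, and $G$ is Lipschitz with constant $L=4\pi^2\nu_0r_0M$.*

**Lemma 2.** *If $\lambda:=(2\pi\nu_0r_0/K)^2<1$, then $\|G-PG\|^2\le\dfrac{\lambda}{1-\lambda}\,T$.*

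Lemma 2 replaces the QBL property of the rings. It bounds the energy lost to angular truncation by the energy already lost to the radial cutoff.

**Theorem 2.** *In problem (P′), let $\|g\|_\alpha<\infty$, $N>e^{2\pi\nu_0r_0}$ and $K=\lceil(\log N)/0.765\rceil$. Then*

$$
\mathbb E\|g-\hat g\|^2\lesssim\frac{s^2K}{N\zeta}
+a_m^2r_0^3\nu_0\Big(\frac{N_\delta}{N\zeta}+\frac{K^2}{N\zeta^3}+\frac{K^2\delta^2}{N^2\zeta^2}\Big)
+\nu_0^{-2\alpha}\|g\|_\alpha^2.\tag{5}
$$

*In particular, the error is $\mathcal O(\nu_0B+\nu_0^{-2\alpha}\|g\|_\alpha^2)$, which is Theorem 2 of [1]. The constant in this last bound depends only on $a_m,r_0$ under (N1), and only on $a_m,r_0,\sigma$ under (N2).*

**Remarks.**

(*i*) **Dependence on the noise level.** Under (N2), a bound that is uniform in $\sigma$ must have $\nu_0^2$ in its noise term. Indeed, for $g=0$ the error equals $\pi\nu_0^2\sigma^2(2K+1)\sum_iw_i^2$, and $\sum_iw_i^2\ge1/N$. This factor appears in (5), and also in the last line of the proof in [1].

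(*ii*) **Global rotation.** We measure angles from the origin of $F$, whereas [1] normalizes $\theta_1=0$. That convention replaces the target $G(t)$ by $G(t+t_1)$. It preserves $T$ and $\|G-PG\|$, and moves $PG$ by at most $Lt_1$. Since $\mathbb Et_1^2\le\mathbb EU_1^2/\zeta^2\le2/(N\zeta)^2$, the bound (5) holds under either convention.

## 5. Conclusion and Directions for Future Work

Both error bounds of [1] follow from comparing the signal with one step function. The comparison also shows that, for a fixed signal, ordering errors cost no logarithmic factor.

As in [1], the quality of the ordering is a hypothesis. It remains to prove bounds on $\delta$ and $N_\delta$ for an algorithm such as that of [9]. By Remark (*iii*) of Section 3, a complete analysis must also account for how the computed ordering depends on the noise.

# Supplemental Material

## Appendix A. Proof of Theorem 1

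Let $H$ be a separable complex Hilbert space with norm $|\cdot|$. Only $H=\mathbb C$ is needed for Theorem 1. As before, $P$ is the orthogonal projection onto the harmonics $|k|\le K$.

**Lemma 3.** *Let $t_i$ and $h$ be as in Section 3.1. Let $G:[0,1]\to H$ be continuous, with*

$$
|G(t)|\le M,\qquad |G(t)-G(t')|\le L|t-t'|+\eta\qquad\text{for all }t,t'.
$$

*Let $y_i=G(t_{h(i)})+\varepsilon_i$, where $\mathbb E|\varepsilon_i|^2\le s^2$ and $\mathbb E\langle\varepsilon_i,\varepsilon_l\rangle=0$ for $i\ne l$. For every $K\ge1$, the estimator $\bar G$ given by (2) satisfies*

$$
\mathbb E\|\bar G-PG\|^2\lesssim
\frac{s^2K+M^2N_\delta}{N\zeta}+\frac{M^2K^3}{N^2\zeta^2}
+L^2\Big(\frac1{N\zeta^3}+\frac{\delta^2}{N^2\zeta^2}\Big)+\eta^2.\tag{6}
$$

*Proof.* Put $\Delta=1/(N\zeta)$ and $I_i=(x_{i-1},x_i]$. The density bound gives $|t-t'|\le|F(t)-F(t')|/\zeta$. Hence $w_i\le\Delta$, and $\sum_iw_i^2\le\Delta$ because $\sum_iw_i=1$.

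Let $S$ be the step function equal to $G(t_{h(i)})$ on $I_i$. Comparing Fourier coefficients gives

$$
\bar G-PG=P(S-G)+\sum_{|k|\le K}(z_k+q_k)e_k,\tag{7}
$$

where

$$
z_k=\sum_iw_i\varepsilon_ie_{-k}(x_i),\qquad
q_k=\sum_iG(t_{h(i)})\int_{I_i}\big(e_{-k}(x_i)-e_{-k}(t)\big)\,dt.
$$

The noise is uncorrelated, so $\mathbb E|z_k|^2\le s^2\Delta$. The function $e_{-k}$ is $2\pi|k|$-Lipschitz, so $|q_k|\le\pi|k|M\sum_iw_i^2\le\pi KM\Delta$. By Parseval's identity, the sum in (7) has expected squared norm

$$
\lesssim s^2K\Delta+M^2K^3\Delta^2.\tag{8}
$$

For the other term, use $\|P(S-G)\|\le\|S-G\|$. The variables $U_i=F(t_i)$ are uniform order statistics. If $t\in I_i$, then $F(t)\in[\frac{i-1}N,\frac iN]$, and (1) gives $|\mu_{h(i)}-F(t)|\le(|h(i)-i|+1)/N$. Therefore

$$
|t_{h(i)}-t|\le\frac{|U_{h(i)}-\mu_{h(i)}|}{\zeta}+\big(|h(i)-i|+1\big)\Delta.
$$

Use this when $|h(i)-i|\le\delta$, and use $|G|\le M$ otherwise. For every $i$ and every $t\in I_i$ we obtain

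$$
|S(t)-G(t)|\le2M\,\mathbf 1\{|h(i)-i|>\delta\}+\frac L\zeta\,|U_{h(i)}-\mu_{h(i)}|+L(\delta+1)\Delta+\eta.
$$

Square and integrate, using $w_i\le\Delta$ in the first two terms. Since $h$ is a permutation,

$$
\|S-G\|^2\lesssim M^2N_\delta\Delta+\frac{L^2\Delta}{\zeta^2}\sum_i(U_i-\mu_i)^2+L^2(\delta^2+1)\Delta^2+\eta^2.\tag{9}
$$

By (1), the sum in (9) has expectation at most $1/4$. Adding (8) to the expectation of (9), and using $\Delta^2\le\Delta/\zeta^2$, gives (6). ∎

*Proof of Theorem 1.* The hypothesis gives $N\ge2$ and $K>k_1$. Also $e^{-\gamma K}\le1/N$ and $1/\gamma\le K/\log2$. Hence

$$
\tau:=\sup_t|g(t)-Pg(t)|\le2d\sum_{k>K}e^{-\gamma k}\le\frac{2d}{\gamma}e^{-\gamma K}\le\frac{3dK}N.
$$

Since $\sum_k|a_k|^2=\|g\|^2\le1$, Cauchy–Schwarz gives

$$
|(Pg)'|\le2\pi\sum_{|k|\le K}|k||a_k|\le2\pi\sqrt{2K^3}.
$$

So Lemma 3 applies to $g$ with $M=1$, $s=\sigma$, $L=2\pi\sqrt{2K^3}$ and $\eta=2\tau$. By orthogonality, $\|g-\bar g\|^2\le\tau^2+\|\bar g-Pg\|^2$, and (6) gives the first inequality in (3). The second holds term by term, because $\zeta\le1\le K$. ∎

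For (4), note that $\sum_k|k||a_k|<\infty$, so $g$ is continuously differentiable. Take $L=\sup|g'|$ and $\eta=0$ instead, and use $K^3=\mathcal O(N)$.

## Appendix B. Proofs for 2D Image Reconstruction

### B.1. Proof of Lemma 1

Suppose that $|u|\le b$ and that $u$ vanishes outside $|x|\le r_0$. Each projection of $u$ is bounded by $2r_0b$ and supported in $[-r_0,r_0]$. The slice theorem and Plancherel's theorem give

$$
\int_0^{\nu_0}|\mathcal Fu(\nu\omega(t))|^2\,2\pi\nu\,d\nu\le2\pi\nu_0\cdot2r_0(2r_0b)^2=16\pi b^2r_0^3\nu_0.\tag{10}
$$

Taking $u=g$ gives $|G(t)|\le M$. Next,

$$
\partial_t\,\mathcal Fg(\nu\omega(t))=-j2\pi\nu\,\mathcal Fu_t(\nu\omega(t)),\qquad u_t(x)=(x\cdot\omega'(t))\,g(x).
$$

Here $|u_t|\le2\pi r_0a_m$. By (10), the derivative has $H$-norm at most $2\pi\nu_0\cdot2\pi r_0M=L$. Integrating in $t$ gives the Lipschitz bound. ∎

### B.2. Proof of Lemma 2

Let $Q_v$ be the rotation through the angle $2\pi v$, and set

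$$
u(x)=g(x)-\sum_{|k|\le K}\int_0^1e_k(v)\,g(Q_{-v}x)\,dv.
$$

This function is bounded and vanishes outside $|x|\le r_0$, so $\mathcal Fu$ is smooth. The Fourier transform commutes with rotations. Therefore, on every ring, $\mathcal Fu$ equals $\mathcal Fg$ with the harmonics $|k|\le K$ removed.

It follows that the energy of $\mathcal Fu$ inside the disc $|\xi|\le\nu_0$ is $A:=\|G-PG\|^2$, and its energy outside is at most $T$. Thus $\|u\|^2\le A+T$.

The function $\varphi(t)=\mathcal Fu(\nu\omega(t))$ has only harmonics with $|k|>K$. Parseval's identity and the chain rule give

$$
K^2\int_0^1|\varphi|^2dt\le\frac1{4\pi^2}\int_0^1|\varphi'|^2dt\le\nu^2\int_0^1|\nabla\mathcal Fu(\nu\omega(t))|^2dt.
$$

Integrate against $2\pi\nu\,d\nu$ over $[0,\nu_0]$ and apply Plancherel's theorem:

$$
K^2A\le\nu_0^2\int_{\mathbb R^2}|\nabla\mathcal Fu|^2d\xi
=4\pi^2\nu_0^2\int_{\mathbb R^2}|x|^2|u|^2dx\le(2\pi\nu_0r_0)^2(A+T).
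$$

Hence $A\le\lambda(A+T)$, which rearranges to the claim. ∎

### B.3. Proof of Theorem 2

By Plancherel's theorem and orthogonality,

$$
\|g-\hat g\|^2=T+\|G-PG\|^2+\|\bar G-PG\|^2.
$$

The hypothesis gives $2\pi\nu_0r_0<\log N\le0.765K$, so $\lambda<3/5$. By Lemma 2, the first two terms total at most $\frac52T\le5\pi\nu_0^{-2\alpha}\|g\|_\alpha^2$.

For the third term, apply Lemma 3 with $\eta=0$ and with $M$ and $L\le2\pi KM$ from Lemma 1. Since $K\le N$, we have $K^3/(N^2\zeta^2)\le K^2/(N\zeta^3)$, and (5) follows.

The bracket in (5) is at most $B$. Under (N1), the noise term is at most $4\pi r_0\nu_0B$. Under (N2), the inequality $2\pi\nu_0r_0\le K$ gives $s^2\le\sigma^2\nu_0K/(2r_0)$, so the noise term is at most $\sigma^2\nu_0B/(2r_0)$. This proves the last assertion. ∎

## References

[1] S. Shah, K. Shah, K. S. Gurumoorthy, A. Rajwade, Signal reconstruction from samples at unknown locations with application to 2D unknown view tomography, arXiv:2304.06376.

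[2] A. Kumar, On bandlimited signal reconstruction from the distribution of unknown sampling locations, *IEEE Trans. Signal Process.* 63 (2015). Preliminary version: arXiv:1303.1285.

[3] P. Marziliano, M. Vetterli, Reconstruction of irregularly sampled discrete-time bandlimited signals with unknown sampling locations, *IEEE Trans. Signal Process.* 48 (2000) 3462–3471.

[4] A. Nordio, C.-F. Chiasserini, E. Viterbo, Performance of linear field reconstruction techniques with noise and uncertain sensor locations, *IEEE Trans. Signal Process.* 56 (2008) 3535–3547.

[5] K. Gröchenig, Reconstruction algorithms in irregular sampling, *Math. Comp.* 59 (1992) 181–194.

[6] M. B. Priestley, M. T. Chao, Non-parametric function fitting, *J. Roy. Statist. Soc. B* 34 (1972) 385–392.

[7] T. Gasser, H.-G. Müller, Kernel estimation of regression functions, in: *Smoothing Techniques for Curve Estimation*, Lecture Notes in Math. 757, Springer, 1979, 23–68.

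[8] S. Basu, Y. Bresler, Uniqueness of tomography with unknown view angles, *IEEE Trans. Image Process.* 9 (2000).

[9] R. R. Coifman, Y. Shkolnisky, F. J. Sigworth, A. Singer, Graph Laplacian tomography from unknown random projections, *IEEE Trans. Image Process.* 17 (2008).

[10] X. Pan, Quasi-bandlimited properties of Radon transforms and their implications for increasing angular sampling densities, *IEEE Trans. Med. Imaging* 17 (1998).

[11] H. A. David, H. N. Nagaraja, *Order Statistics*, 3rd ed., Wiley, 2003.

[12] M. Beckmann, A. Iske, Error estimates for filtered back projection, in: *Proc. Sampling Theory and Applications (SampTA)*, 2015.
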